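# Exact Violation Rates for Neyman-Pearson (NP) Classification with Markov-Dependent Data

Claude

*Autonomous unpublished manuscript*

**(Short title: NP Classification under Markov Dependence)**

## Abstract

In applications such as patient monitoring and intrusion detection, a classifier must keep its type I error below a level $\alpha$, and its threshold must be chosen from observations recorded in sequence. The NP umbrella algorithm of Tong, Feng and Li uses an order statistic of $n$ left-out scores as the threshold. Its guarantee is an exact binomial formula for the violation rate, the probability that the type I error exceeds $\alpha$. That formula requires independent observations. We extend it to stationary Markov and hidden Markov data with absolute spectral gap at least $1-\lambda$, on a general state space and without reversibility. For $\alpha\le 1/2$, under two conditions on the sample size and the rank, the worst-case violation rate equals an explicit probability involving two binomial variables. There is no multiplicative loss and no remainder term. For a fixed tolerance, this identifies the smallest valid rank once $n\alpha(1-\lambda)$ exceeds a constant multiple of $\log(2/(1-\lambda))$. A three-state example shows that the logarithm in the conditions of the main theorem has the optimal order.

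## Introduction

The two errors of a binary classifier often have unequal consequences. The NP paradigm bounds the more serious one, the *type I error*, by a level $\alpha$, and makes the *type II error* small subject to that bound. A trained classifier is random, so one asks that the bound fail with probability at most a tolerance $\delta$.

The umbrella algorithm (*1*) achieves this for any scoring method by thresholding at the $k$-th smallest of $n$ left-out class 0 scores. For independent observations, Proposition 1 of (*1*) bounds the violation rate by

$$v(k)=\sum_{j=k}^n\binom nj(1-\alpha)^j\alpha^{n-j},\tag{1}$$

with equality for continuous scores. The same calculation underlies tolerance limits (*2*) and training-conditional conformal prediction (*3*). The extension to dependent data is left open in (*1*).

Later work on dependent calibration data gives concentration bounds for mixing sequences and Markov chains (*4*, *5*), and limit theorems for clusters (*6*). The closest work to ours is that of León and Perron (*7*). They showed that, among reversible chains with a given spectral gap, the best exponential tail bound is governed by the *sticky chain*, which either stays in place or draws a fresh state. Extensions and related bounds appear in (*8–11*). Such bounds can have the correct exponent, but they do not give the probability itself. Berry-Esseen theorems for Markov chains (*12*, *13*) leave an additive error of order $n^{-1/2}$. The exact answer is classical for the single rank $k=n$, where it is the expander hitting bound (*14*).

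In this paper, we answer two questions. The first is what replaces Equation (1) under a spectral gap. We prove that the sticky chain maximizes the tail probability itself, over a range of ranks that extends from the central limit regime to large deviations. This is an analogue for Markov chains of Hoeffding's exact comparison of independent trials with binomial trials (*15*). The second question is whether a restriction on the sample size is needed. We show that it is.

## Mathematical Formulation

Let $f$ be a scoring function trained independently of the left-out class 0 observations $X_1,\dots,X_n$. We condition on $f$ throughout. Each $X_i$ has the class 0 distribution. Write $T_i=f(X_i)$, let $F$ be the distribution function of $T_i$, and let $T_{(1)}\le\dots\le T_{(n)}$ be the order statistics. The classifier $\hat\phi_k(x)=I(f(x)>T_{(k)})$ has population type I error $R_0(\hat\phi_k)=1-F(T_{(k)})$.

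We assume that $X_i$ is a fixed function of $\xi_i$, where $(\xi_i)$ is a stationary Markov chain with stationary law $\pi$ and transition operator $P$, and that

$$\|P-\Pi\|_{L^2(\pi)}\le\lambda<1 .$$

Here $\Pi$ maps a function to its $\pi$-mean. The model includes Gaussian AR(1) sequences, expander walks and hidden Markov models whose hidden chain satisfies this bound. Independence is the case $\lambda=0$.

Let $V_\lambda(k)$ be the supremum of the violation rate $\mathbb P[R_0(\hat\phi_k)>\alpha]$ over all such chains and scores. The sticky chain has $P=\lambda I+(1-\lambda)\Pi$. We use the notation

$$\beta=1-\alpha,\qquad\gamma=1-\lambda,\qquad r=n-k .$$

## An Umbrella Algorithm for Markov-Dependent Data

Take independent variables $W_0\sim\mathrm{Bernoulli}(\alpha)$, $W_1\sim\mathrm{Bin}(k-1,\alpha\gamma)$ and $W_2\sim\mathrm{Bin}(n-k,\beta\gamma)$, and define

$$v_\lambda(k)=\mathbb P[\,W_2\ge W_0+W_1\,].\tag{2}$$

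When $\lambda=0$, the variable $W_0+W_1+(r-W_2)$ is $\mathrm{Bin}(n,\alpha)$, so $v_0(k)=v(k)$. The algorithm below differs from the single-split algorithm of (*1*) only in its choice of rank.

---

**Algorithm 1.** An NP umbrella algorithm under a spectral gap

**input:** a scoring function $f$; left-out observations $X_1,\dots,X_n$; $\alpha$, $\delta$, $\lambda$

$k^*\leftarrow\min\{k: v_\lambda(k)\le\delta\}$ ◃ *rank from Equation (2)*

$t^*\leftarrow$ the $k^*$-th smallest of $f(X_1),\dots,f(X_n)$

**output:** the classifier $I(f(\cdot)>t^*)$

---

Our main result justifies this rank.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\alpha\le1/2$ and $0\le\lambda<1$. For all $n$ and $k$, the sticky chain with continuous scores has violation rate $v_\lambda(k)$. If*

$$\gamma(n\alpha-r)\ge C\qquad\text{and}\qquad\gamma\sqrt{n\alpha r}\ge C\log(2/\gamma),\tag{3}$$

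*then every chain and scoring function in the model satisfy*

$$\mathbb P[R_0(\hat\phi_k)>\alpha]\le v_\lambda(k).$$

*Hence $V_\lambda(k)=v_\lambda(k)$.*

All proofs are in the Supplementary Materials. For fixed $\alpha$ and $\lambda$ and large $n$, condition (3) covers every $r$ from $1$ to $n\alpha-C/\gamma$.

**Corollary 1.** *For each $\delta\in(0,1/2)$ there is a constant $C_\delta$ such that, if $\alpha\le 1/2$ and $n\alpha\gamma\ge C_\delta\log(2/\gamma)$, then $k^*$ is the smallest rank with $V_\lambda(k)\le\delta$. Algorithm 1 therefore has the smallest type II error among order statistics of a fixed rank that are valid throughout the model.*

The hitting bound (*14*) gives $V_\lambda(n)=v_\lambda(n)=\beta(1-\alpha\gamma)^{n-1}$ for every $n$. It holds without reversibility: $P-\gamma\Pi$ has norm at most $\lambda$, so the compression of $P$ to a set of probability $\beta$ has norm at most $\gamma\beta+\lambda=1-\alpha\gamma$. A valid rank thus exists exactly when $\beta(1-\alpha\gamma)^{n-1}\le\delta$. For fixed $\delta$, Corollary 1 applies within a factor $O(\log(2/\gamma))$ of this minimum sample size.

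**Example 1.** Fix $\alpha$, $\lambda$ and $\delta=0.05$. The central limit theorem applied to Equation (2) gives

$$k^*-n\beta\sim\Phi^{-1}(0.95)\sqrt{n\alpha\beta(1+\lambda)/(1-\lambda)},$$

where $\Phi$ is the standard normal distribution function. The optimal exponential bound replaces $\Phi^{-1}(0.95)\approx1.645$ by $\sqrt{2\log20}\approx2.448$. It needs about 2.2 times as many observations to bring $k/n$ equally close to $1-\alpha$. Ignoring the dependence is unsafe: at $\lambda=1/2$, the rank from Equation (1) has a violation rate tending to about $0.17$ under the sticky chain.

## The Range of Exactness

The sticky chain is not the worst case at every sample size, even far in the tail.

**Theorem 2.** *Fix $\alpha\in(0,1/2]$. Let $r$ be the smallest odd integer with $\gamma r\ge\frac17\log(2/\gamma)$, and put $n=\lceil2r/\alpha\rceil$ and $k=n-r$. For all sufficiently small $\gamma$, a reversible three-state hidden chain has violation rate strictly greater than $v_\lambda(k)$.*

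In this family $\gamma(n\alpha-r)\to\infty$ and $\gamma\sqrt{n\alpha r}\ge\frac17\log(2/\gamma)$. The logarithm in (3) therefore cannot be replaced by any function of smaller order.

## Discussion

Theorem 1 gives Markov-dependent data a violation rate that is, like Equation (1), explicit, distribution-free and attained. It applies equally to one-sided tolerance limits and to split conformal thresholds, with coverage measured under the stationary law. The main difficulty is uniformity. A chain can be arbitrarily close to the sticky chain, so every error term must be proportional to the distance between them.

The result has limitations. The constant $C$ is effective, but we have not computed it, so the theorem does not yet certify a particular moderate sample size. An upper bound $\lambda$ must be known, and the scoring function must be trained independently of the left-out sequence. We treat a single split and $\alpha\le1/2$. We do not determine $V_\lambda(k)$ for $\lambda>0$ and $k<n$ when (3) fails.

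## References and Notes

1. X. Tong, Y. Feng, J. J. Li, Neyman-Pearson (NP) classification algorithms and NP receiver operating characteristics (NP-ROC). arXiv:1608.03109.
2. S. S. Wilks, Determination of sample sizes for setting tolerance limits. *Ann. Math. Stat.* **12** (1941).
3. V. Vovk, Conditional validity of inductive conformal predictors. *Proc. ACML* (2012).
4. R. I. Oliveira, P. Orenstein, T. Ramos, J. V. Romano, Split conformal prediction and non-exchangeable data. arXiv:2203.15885.
5. F. Zheng, A. Proutiere, Conformal predictions under Markovian data. arXiv:2407.15277.
6. A. Noonan, The exceedance design effect: Effective sample size for thresholds under clustering. arXiv:2608.21262.
7. C. A. León, F. Perron, Optimal Hoeffding bounds for discrete reversible Markov chains. *Ann. Appl. Probab.* **14** (2004).
8. B. Miasojedow, Hoeffding's inequalities for geometrically ergodic Markov chains on general state space. *Stat. Probab. Lett.* **87** (2014).
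9. J. Fan, B. Jiang, Q. Sun, Hoeffding's lemma for general Markov chains and its applications to statistical learning. arXiv:1802.00211.
10. S. Rao, O. Regev, A sharp tail bound for the expander random sampler. arXiv:1703.10205.
11. O. Kachaiev, A short operator proof of Hoeffding inequalities for Markov chains. arXiv:2609.23098.
12. P. Lezaud, Chernoff and Berry-Esséen inequalities for Markov processes. *ESAIM Probab. Stat.* **5** (2001).
13. L. Golowich, A new Berry-Esseen theorem for expander walks. *Proc. STOC* (2023).
14. N. Alon, U. Feige, A. Wigderson, D. Zuckerman, Derandomized graph products. *Comput. Complexity* **5** (1995).
15. W. Hoeffding, On the distribution of the number of successes in independent trials. *Ann. Math. Stat.* **27** (1956).
16. J. Agler, J. E. McCarthy, *Pick Interpolation and Hilbert Function Spaces* (AMS, 2002).
17. P. Flajolet, R. Sedgewick, *Analytic Combinatorics* (Cambridge Univ. Press, 2009).
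18. W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II (Wiley, 1971).

## Supplementary Materials

### Reduction to one analytic function

Put $m=k-1$ and $\mu=n\alpha\gamma$. The case $\lambda=0$ is Equation (1), so assume $\lambda>0$.

A violation occurs exactly when at least $k$ of the $n$ states lie in $\{F(T)<\beta\}$. This set has probability at most $\beta$, with equality for continuous $F$. Appending an independent uniform variable to each state leaves $\|P-\Pi\|$ unchanged, and lets us enlarge the set to a set $B$ with $\pi(B)=\beta$. Let $A$ be its complement. Conversely, every such $B$ arises from continuous scores, obtained by adding the uniform variable to $1_A$.

Let $L_j$ count the visits to $A$ before the $j$-th visit to $B$, and put

$$G_j(z)=\mathbb E z^{L_j},\qquad G=G_k,\qquad h=\mathbb P[L_k\le r].$$

Then $V_\lambda(k)=\sup h$. A star marks the quantity belonging to the sticky chain.

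The first lemma replaces the chain by a two-state chain whose second eigenvalue is an analytic function. That function comes from the standard transfer-function construction (*16*).

**Lemma S1.** *There is a holomorphic function $q(u,z)$ on $|u|,|z|<1/\lambda$, real at real points, with $|q|\le\lambda$ and $q_*\equiv\lambda$, for which the following holds. Put*

$$g=1-q,\quad \Delta=1-z+\beta gz,\quad x=\frac{1-z}{\Delta},\quad a=1-\alpha x,\quad b=1-\alpha gx,\quad\kappa=\frac{\lambda^2-|q|^2}{\lambda}.$$

*Then, for $|u|,|z|<1$,*

$$\sum_{j\ge1}u^jG_j(z)=\frac{ua}{1-ub}.\tag{S1}$$

*For $|u|<1/\lambda$ and $0<s=|z|\le1$,*

$$b_*(s)-\frac{|b|^2}{b_*(s)}\ge\alpha\kappa|x|^2+\frac{\alpha\Delta_*(s)}{\beta s}|x-x_*(s)|^2.\tag{S2}$$

**Proof:** Let $e=(1_A-\alpha)/\sqrt{\alpha\beta}$ and $\mathcal H=\{1,e\}^\perp$. Let $\mathsf M$ multiply by $u$ on $B$ and by $z$ on $A$. It preserves both $\mathrm{span}\{1,e\}$ and $\mathcal H$. Since $\lambda\|\mathsf M\|<1$, a Neumann series gives a unique $e'\in\mathcal H$ and a scalar $q$, holomorphic in $(u,z)$, with

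$$P(e+\mathsf Me')=qe+e' .$$

Taking norms gives $|q|^2+\|e'\|^2\le\lambda^2+\|e'\|^2$, so $|q|\le\lambda$. In particular,

$$|\Delta|\ge1-(1-\beta\gamma)|z|.\tag{S3}$$

Write elements of $\mathrm{span}\{1,e\}$ as pairs of values on $B$ and $A$, and let $P_q=\Pi+q(I-\Pi)$ act on this space. The vector $\varphi=(1,1-x)$ has mean $a$. For $z\neq0$, direct calculation gives $P_q\varphi=(b,(1-x)/z)$.

Let $\Omega=\mathrm{diag}(b_*(s),1/s)$. The self-adjoint operator $\Omega-P_\lambda$ annihilates $(1,1-x_*(s))$, and its quadratic form at $(0,1)$ is $\alpha\Delta_*(s)/s>0$. Thus $\Omega\succeq P_\lambda\succ0$, and so $\Omega^{-1}\preceq P_\lambda^{-1}$. Therefore

$$\begin{aligned}
\frac{\beta|b|^2}{b_*(s)}+\frac{\alpha|1-x|^2}{s}
&\le\langle P_q\varphi,P_\lambda^{-1}P_q\varphi\rangle
=\langle\varphi,P_\lambda\varphi\rangle-\alpha\beta\kappa|x|^2\\
&=\beta b_*(s)+\frac{\alpha|1-x|^2}{s}-\frac{\alpha\Delta_*(s)}s|x-x_*(s)|^2-\alpha\beta\kappa|x|^2 .
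\end{aligned}$$

This is (S2). It implies $|b|\le1$ for $|z|\le1$.

The left side of (S1) is the mean of $\psi=\sum_{i\ge0}(\mathsf MP)^i\mathsf M1_B$, which is the unique solution of $\psi=\mathsf M(1_B+P\psi)$. The vector $\psi_1=u\varphi/(1-ub)$ solves the same equation with $P_q$ in place of $P$. If $t$ is its $e$-coordinate, substitution shows that $\psi=\psi_1+t\mathsf Me'$. Taking means gives (S1). ∎

By (S3), identity (S1), read as a power series in $u$, extends each $G_j$ holomorphically to $|z|<1/(1-\beta\gamma)$. It also gives $G_j(1)=1$.

For the sticky chain, $G_*=a_*b_*^m$, where

$$a_*=\beta+\alpha\,\frac{\beta\gamma z}{\Delta_*},\qquad b_*=1-\alpha\gamma+\alpha\gamma\,\frac{\beta\gamma z}{\Delta_*}.$$

So $L_k$ is a sum of $W_0+W_1$ independent geometric variables on $\{1,2,\dots\}$ with success probability $\beta\gamma$. That sum is at most $r$ exactly when $r$ trials contain at least $W_0+W_1$ successes. Hence $h_*=v_\lambda(k)$, which is the first assertion of Theorem 1.

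With $\sigma=\lambda-q$, the definitions also give

$$b_*-b=\alpha\sigma xx_*,\qquad a-a_*=\alpha\beta\sigma zx_*/\Delta.\tag{S4}$$

### Estimates on the saddle-point circle

Assume (3), so that $1\le r\le n/2$ and $m\asymp n$. We use the saddle-point method (*17*). We will fix small constants $c_0,c_1,\eta$ and then large constants $M,C$, in that order. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the generic $c>0$, are absolute. They may depend on constants already fixed, but never on later ones.

Put $D=m\alpha/\beta-r=(n\alpha-r-\alpha)/\beta$, so that $\gamma D\ge C-1$. The function $msb_*'(s)/b_*(s)$ runs from $0$ to $m\alpha/\beta$ on $[0,1]$. Choose $\rho\in(0,1)$ at which it equals $r$. Let $\Delta_0,x_0,b_0$ be the values of $\Delta_*,x_*,b_*$ at $\rho$, and put

$$\omega=1-\lambda\rho,\qquad\chi=\frac{1-\rho}\omega,\qquad N=\frac{\mu\gamma}\omega,\qquad d=\frac{\sigma(1,\rho)}\gamma .$$

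The number $d\in[0,2/\gamma]$ measures the distance from the sticky chain. If $d=0$, the maximum principle gives $q\equiv\lambda$ and $h=h_*$. We therefore assume $d>0$.

The definitions give

$$\gamma\le\omega\le1,\qquad\omega/2\le\Delta_0\le\omega,\qquad1-\alpha\gamma\le b_0\le1,\qquad1-x_0=\beta\gamma\rho/\Delta_0,\qquad(1-\chi)\mu\le N\le\mu .$$

In particular, $\omega\le2\gamma$ if $\chi\le1/2$. The equation for $\rho$ reads

$$r=\frac{m\alpha}{\beta}\,\frac{(1-x_0)^2}{\rho b_0}\asymp\frac{N\rho}\omega .$$

It yields $N^2\gtrsim\gamma^2n\alpha r$ and $\gamma D\lesssim\mu x_0\lesssim\mu\chi$. Thus (3) implies

$$N\gtrsim C\log(2/\gamma),\qquad N\chi\ge\tfrac12\min(N,\mu\chi)\gtrsim C.\tag{S5}$$

Fixed powers of $N/\gamma$ can consequently be absorbed into $e^{-cN}$ or $e^{-c\mu}$. On $|z-\rho|\le\omega/4$, (S3) gives $|\Delta|\ge\omega/4$ and $|x|\le5$.

Let $R=(1-3\gamma/4)^{-1}\le4$ and $R'=(1-7\gamma/8)^{-1}<1/\lambda$. Note that $R-1/b_0\ge\gamma/4$. For $|u|\le R$ and $|z|\le\rho+\omega/4$, put

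$$H=1+\frac{|u-1|^2}{\gamma^2}+\frac{|z-\rho|^2}{\omega^2}\lesssim\gamma^{-2}.$$

If $p$ is holomorphic with positive real part on the bidisc of radius $R'$, and $p(1,\rho)$ is real, then

$$p(1,\rho)/H\lesssim\operatorname{Re}p\le|p|\lesssim p(1,\rho)H.\tag{S6}$$

Indeed, the Schwarz-Pick lemma gives these bounds with $(1+t)/(1-t)$ in place of $H$, where $t$ is the larger of the two coordinate pseudohyperbolic distances to $(1,\rho)$. We have $(1-t^2)^{-1}\lesssim H$, because $R'-R\gtrsim\gamma$ and $R'-\rho-\omega/4\gtrsim\omega$.

We apply (S6) to $\sigma$. We also need

$$|\sigma|^2\lesssim d\gamma H\kappa+d^2\gamma^2.\tag{S7}$$

If $d\gamma\ge\lambda$, this follows from $|\sigma|\le2\lambda$. Otherwise apply (S6) to $(\lambda+q)/\sigma$. Its real part is $\lambda\kappa/|\sigma|^2$, and its value at $(1,\rho)$ is at least $\lambda/(d\gamma)$.

**Lemma S2.** *There is a small $c_0>0$ such that, if $\chi\le c_0$ or $d$ is sufficiently small, then on $U=\{|z-\rho|\le c_0\omega\}$,*

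$$G=Q\Lambda^m+O\big(\min(d,1)\,b_0^me^{-c\mu}\big).$$

*Here $\Lambda$ and $Q$ are bounded, holomorphic and real for real $z$, and $|1/\Lambda-1/b_0|\le\gamma/16$. With $a$ and $b$ evaluated at $(1/\Lambda,z)$, they satisfy $\Lambda=b$ and $Q=a/(1+\Lambda^{-2}\partial_ub)$.*

**Proof:** Cauchy's estimate for $x_*$ gives $b_*=b_0+O(c_0\gamma)$ on $U$. Fix a small absolute $\varepsilon>0$. We claim that, for $c_0$ small enough and $|u|\le R$,

$$|u-1|\le4\gamma\ \text{ or }\ |1-ub|\le\varepsilon\gamma\quad\Longrightarrow\quad|b-b_0|\le\varepsilon\gamma.\tag{S8}$$

If $\chi\le c_0$, then $|1-z|\le4c_0\gamma$. Since $|g|\ge\gamma$, we get $|\Delta|\ge|g|/4$ and

$$|1-b|\le4|1-z|.\tag{S9}$$

Both $b$ and $b_0$ are then $1+O(c_0\gamma)$, which gives (S8).

If $\chi>c_0$, then $U$ lies in the unit disc and $d$ is small. By (S4), $E:=|b-b_*|\lesssim\alpha|\sigma x|$. When $|u-1|\le4\gamma$, (S6) gives $E\lesssim d\gamma$. When $|1-ub|\le\varepsilon\gamma$, we have $|b|\ge(1-\varepsilon\gamma)/R$, so (S2) gives $\alpha\kappa|x|^2\lesssim\gamma$ (at $z=0$ by continuity). In that case $|1-u|\lesssim\gamma+E$ as well, and (S7) yields $E^2\lesssim d(\gamma^2+E^2)$. Hence $E\lesssim\sqrt d\,\gamma$, and (S8) follows.

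By (S8), any $u$ with $|u|\le R$ and $|1-ub|\le\varepsilon\gamma$ is within $10\varepsilon\gamma$ of $1/b_0$. Compare $1-ub$ with $1-ub_0$ on $|u-1/b_0|\le\gamma/8$. Rouché's theorem shows that $1-ub$ has exactly one zero $1/\Lambda$ in $|u|\le R$, and that it is simple. Uniqueness and simplicity make $\Lambda$ holomorphic, and real for real $z$. Cauchy's estimate gives $\partial_ub=O(\varepsilon)$ at this zero. The residue theorem now gives

$$G=Q\Lambda^m+\frac1{2\pi i}\oint_{|u|=R}\frac{a\,u^{-k}}{1-ub}\,du .$$

For the sticky chain the integral vanishes, as one sees by moving the contour to infinity. Subtract that integral. Both denominators exceed $\varepsilon\gamma$ in modulus on the contour, so (S4) and (S6) bound the remainder by $O(d\gamma^{-4}R^{-k})$. Finally, $R^{-k}\le b_0^ke^{-k\gamma/4}$ and $k\gamma\ge\mu$. Use $d\le2/\gamma$ and (S5). ∎

For a fixed $c_1\in(0,c_0/2]$, parametrize the circle by $z=\rho e^{i\theta}$, and let

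$$\mathcal I=\{\theta\in[-\pi,\pi]:|z-\rho|\le c_1\omega\}.$$

**Lemma S3.** *If $d$ is sufficiently small and $\theta\notin\mathcal I$, then $|G-G_*|\lesssim d\,b_0^me^{-cN}$.*

**Proof:** Since $2\rho\ge c_1\omega\ge c_1(1-\rho)$, we have $\rho\gtrsim1$. Also $|1-z|\asymp|z-\rho|$. We first show that

$$|u|\le R,\quad|1-u|\le8|1-b|\quad\Longrightarrow\quad b_0-|b|\gtrsim\alpha\gamma^2/\omega.\tag{S10}$$

If $|x-x_0|\ge c_1(1-x_0)/4$, this follows from the last term of (S2).

Otherwise $|x|\le1$ and $\frac34(1-x_0)\le|1-x|\le\frac54(1-x_0)$. From the identity $\beta gx=(1/z-1)(1-x)$, subtract its sticky version at $\rho$ to obtain

$$\beta\sigma x=(1/z-1/\rho)(1-x)-(\Delta_0/\rho)(x-x_0).$$

It follows that $|\sigma x|\ge\gamma|z-\rho|/(2\omega)$. The same identity gives $|1-b|\lesssim\gamma|z-\rho|/\omega$, and hence $H\lesssim|z-\rho|^2/\omega^2$. By (S7),

$$\gamma^2H\lesssim|\sigma x|^2\lesssim d\gamma H\kappa|x|^2+d^2\gamma^2.$$

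For small $d$ this forces $\kappa|x|^2\gtrsim\gamma\ge\gamma^2/\omega$, and (S2) again gives (S10).

Let $u_1=(1+c\alpha\gamma^2/\omega)/b_0\le R$, with $c$ small. Then $|1-ub|\gtrsim\alpha\gamma^2$ throughout $|u|\le u_1$. This follows from (S10) when its premise holds. Otherwise $|1-ub|\ge4|1-b|=4\alpha|g||1-z|/|\Delta|\gtrsim\alpha\gamma^2$. The argument also applies to the sticky chain, so $1-u_1|b_*|\gtrsim\alpha\gamma^2$.

By (S3), (S4) and (S6), $|a-a_*|+|b-b_*|\lesssim\alpha d\gamma^{-3}$. Therefore $|1-ub_*|\lesssim\gamma^{-5}|1-ub|$, and

$$\left|\frac{ua}{1-ub}-\frac{ua_*}{1-ub_*}\right|\lesssim\frac{\alpha d\gamma^{-9}}{|1-ub_*|^2}.$$

The average of $|1-ub_*|^{-2}$ on $|u|=u_1$ is $(1-u_1^2|b_*|^2)^{-1}\lesssim(\alpha\gamma^2)^{-1}$. Cauchy's formula gives $|G-G_*|\lesssim d\gamma^{-11}u_1^{-k}$, and (S5) completes the proof. ∎

Let $S$ have probability generating function $(b_*(\rho\,\cdot)/b_0)^m$. Its mean is $r$. Let $\tau^2$ be its variance, let $\Psi(\theta)=\mathbb Ee^{i\theta(S-r)}$, and put $y=\tau|\theta|$.

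**Lemma S4.** *We have $\tau^2\asymp N\rho/\omega^2$. On $\mathcal I$,*

$$|\Psi|\le e^{-cy^2},\qquad|\operatorname{Im}\Psi|\lesssim y^3e^{-cy^2}/\sqrt{N\rho}.$$

*Moreover, $\int_{\mathcal I}\Psi\,d\theta\gtrsim1/\tau$ and $h_*\gtrsim b_0^m\rho^{-r}e^{-O(\chi\sqrt\mu)}$.*

**Proof:** Each of the $m$ independent summands of $S$ is zero with probability $1-p$, and is otherwise geometric with mean $1/\Delta_0$. Here $p=\alpha\beta\gamma^2\rho/(\Delta_0b_0)\le1/2$ and $mp\asymp N\rho$. This gives the order of $\tau^2$, and shows that the third moments sum to $O(N\rho/\omega^3)$.

The characteristic function of one summand has squared modulus at most

$$1-2p(1-p)(1-\cos\theta)/|\Delta_*(z)|^2 .$$

Since $|\Delta_*|\asymp\omega$ on $\mathcal I$, the bound on $|\Psi|$ follows. Also $|b_*(z)/b_0|\ge1/2$ there, so Taylor's theorem gives $\log\Psi=-y^2/2+O(y^3/\sqrt{N\rho})$. This bounds $\operatorname{Im}\Psi$.

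For the last two claims, note that $a_*(0)=\beta$ implies

$$h_*\ge\beta b_0^m\rho^{-r}\,\mathbb E[\rho^{\,r-S};S\le r].$$

Suppose that $N\rho$ exceeds a large constant. The arc $\mathcal I$ contains $\{y\le c\sqrt{N\rho}\}$, so the expansion of $\log\Psi$ gives the lower bound on the integral. The Berry-Esseen theorem approximates the law of $(S-r)/\tau$ with error $O((N\rho)^{-1/2})$, so $\mathbb P[r-\tau\le S\le r]\gtrsim1$. Since $\sqrt\rho\log(1/\rho)\le1-\rho$, we have $\tau\log(1/\rho)\lesssim\chi\sqrt\mu$. The bound on $h_*$ follows.

Suppose instead that $N\rho=O(1)$. Then $\rho=O(1/N)$, $\mathcal I=[-\pi,\pi]$, $1\le r\lesssim1$ and $\tau\asymp1$. Expanding $m\log b_*$ at $\rho$ gives

$$\Psi=\exp\{r(e^{i\theta}-1-i\theta)\}+O(N\rho^2).$$

Thus $\frac1{2\pi}\int_{\mathcal I}\Psi\,d\theta=\mathbb P[S=r]=e^{-r}r^r/r!+O(1/N)\gtrsim1$, and both claims follow. ∎

### Proof of Theorem 1

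**Proof:** It remains to show that $h\le h_*$. There are three scenarios.

**Scenario 1: $d\le\eta$.**

Put $\zeta=(z-\rho)/\omega$, so that $(1-z)/\omega=\chi-\zeta$. For $z\in U$ and $|u-1/b_0|\le\gamma/8$, (S6) gives $\sigma=O(d\gamma)$, with $\sigma\asymp d\gamma$ at real points. Hence $|\Delta|\asymp\omega$. Lemma S2, (S4) and Cauchy's estimate in $u$ give

$$m\log(b_*/\Lambda)=d\mu(\chi-\zeta)^2j_1,\qquad\log(a_*/Q)=d(\chi-\zeta)j_2 .$$

The functions $j_1,j_2$ are bounded and holomorphic on $U$ and real for real $z$, and $j_1(\rho)\asymp1$ is positive. Thus

$$Q\Lambda^m=G_*e^{-J},\qquad J=d\mu(\chi-\zeta)w,\qquad w=(\chi-\zeta)j_1+j_2/\mu .$$

By (S5), $w(\rho)\asymp\chi$. For $|\zeta|\le c_0/2$ we therefore have expansions with real coefficients,

$$J=J_0+J_1\zeta+J_2\zeta^2+O(d\mu|\zeta|^3),\qquad a_*w=w_0+w_1\zeta+O(|\zeta|^2),$$

where

$$J_0\asymp d\mu\chi^2,\qquad J_1=O(d\mu\chi),\qquad J_2=O(d\mu),\qquad w_0\asymp\chi,\qquad w_1=O(1).$$

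Fix $c_1$ so that $|J-J_0|\le J_0/2$ whenever $\chi>1/2$ and $|\zeta|\le c_1$.

Let $K(J)=\int_0^1e^{-tJ}dt$ and $\Theta=K(J)/K(J_0)$. Cauchy's formula reads

$$h_*-h=\frac1{2\pi}\int_{-\pi}^\pi\frac{G_*(z)-G(z)}{(1-z)z^r}\,d\theta .$$

Apply Lemmas S2 and S3, absorbing the factor $1/(1-\rho)\lesssim N/\gamma$ into the exponential. We obtain

$$\frac{h_*-h}{b_0^m\rho^{-r}}=\frac{d\mu K(J_0)}{2\pi\omega}\operatorname{Re}\int_{\mathcal I}\Psi\,\Theta\,a_*w\,d\theta+O(de^{-cN}).\tag{S11}$$

On $\mathcal I$ we have $|\zeta|\lesssim y\sqrt{\rho/N}$ and $|\operatorname{Re}\zeta|\lesssim y^2/N$. If $\chi\le1/2$, then $\mu\le2N$ and $|J-J_0|\lesssim\sqrt{dJ_0}\,y+dy^2$. If $\chi>1/2$, then $|J-J_0|\lesssim J_0y/\sqrt N$ and $|J-J_0|\le J_0/2$.

In both cases, the disc about $J_0$ of radius $|J-J_0|$ has real part at least $J_0/2-O(dy^2)$. On that disc, $|K'|\lesssim(1+J_0)^{-2}e^{O(dy^2)}$. Since $K(J_0)\asymp(1+J_0)^{-1}$ and $K$ is real on the real line,

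$$|\Theta-1|\lesssim(\sqrt d+N^{-1/2})(1+y^2)e^{O(dy^2)},\qquad|\operatorname{Im}\Theta|\lesssim|\operatorname{Im}J|\,e^{O(dy^2)}.$$

For small $\eta$, the decay of $\Psi$ absorbs the factor $e^{O(dy^2)}$. We now integrate the three terms of $a_*w$.

- The constant term contributes $w_0\int_{\mathcal I}\Psi\,d\theta+O\big(\chi(\sqrt d+N^{-1/2})/\tau\big)$.
- The quadratic remainder contributes $O(1/(N\tau))$.
- The linear term contributes $O(\chi N^{-1/2}/\tau)$ when $\chi>1/2$. When $\chi\le1/2$, use
$$|\operatorname{Re}(\zeta\Psi\Theta)|\le|\operatorname{Re}\zeta||\Psi\Theta|+|\zeta||\operatorname{Im}\Psi||\Theta|+|\zeta||\Psi||\operatorname{Im}\Theta|$$
together with $|\operatorname{Im}J|\lesssim d\mu|\zeta|(\chi+|\operatorname{Re}\zeta|+|\zeta|^2)$. By Lemma S4, the contribution is $O((N^{-1}+d\chi)/\tau)$.

Choose $\eta$ small and then $C$ large. Since $N\chi\gtrsim C$, the real part of the integral in (S11) is at least $c\chi/\tau$. The first term of (S11) is then at least a constant multiple of

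$$\frac{d\mu\chi}{(1+J_0)\,\omega\tau}\gtrsim\frac d{\sqrt N}.$$

This dominates $O(de^{-cN})$, however small $d$ is. Hence $h<h_*$.

**Scenario 2: $d>\eta$ and $\mu\chi^2\ge M$.**

For real $u$ with $|u|\le R$ and $|u-1|\le4\gamma$, (S6) gives $\sigma(u,\rho)\gtrsim\gamma$. By (S4),

$$b_0-b(u,\rho)=\frac{\alpha\sigma(1-\rho)^2}{\Delta_0(\Delta_0+\beta\rho\sigma)}\gtrsim\alpha\gamma\chi^2.\tag{S12}$$

We claim that $G(\rho)\lesssim b_0^me^{-c\mu\chi^2}$. For $\chi\le c_0$, this follows from Lemma S2 and (S12).

For $\chi>c_0$, put $u_2=(1+c\alpha\gamma)/b_0\le R$, with $c$ small. By (S12), $1-ub\gtrsim\alpha\gamma$ on $[1,u_2]$. Pringsheim's theorem (*17*) says that a power series with nonnegative coefficients is singular at its radius of convergence. So the series (S1) converges at $(u_2,\rho)$, with sum $O(1/(\alpha\gamma))$. The coefficients $G_j(\rho)$ are nonincreasing in $j$. Also $\sum_{j=1}^ku_2^j\gtrsim u_2^k/(\alpha\gamma)$, because $u_2-1\lesssim\alpha\gamma$ and $k\alpha\gamma\ge1$. Hence $G(\rho)\lesssim u_2^{-k}$, which proves the claim.

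Markov's inequality and Lemma S4 now give

$$h/h_*\le\rho^{-r}G(\rho)/h_*\lesssim\exp\{-c\mu\chi^2+O(\chi\sqrt\mu)\}.$$

Fix $M$ large enough that this forces $h<h_*$.

**Scenario 3: $d>\eta$ and $\mu\chi^2<M$.**

For large $C$ we have $\chi\le c_0/2$, so Lemma S2 applies on $|z-1|\le c_0\gamma/2$. Put $Z=(1+q)/(1-q)$ and $Z_1=Z(1,1)\in[\gamma/2,2/\gamma]$. By (S6), $\sigma(1,1)\gtrsim\gamma$, and so $Z_1\le(1-c)Z_*$.

Let $z=e^{i\theta}$ with $|\theta|\le c\gamma$, and put $Y=(1-z)/(1+z)=-i\tan(\theta/2)$. The equation $\Lambda=b$ is equivalent to

$$\frac{1-\Lambda}{1+\Lambda}=\frac{\alpha Y}{\beta+YZ(1/\Lambda,z)}.$$

By (S9), $\Lambda=1+O(|\theta|)$. Applying (S6) and Cauchy's estimate to $Z$ gives $Z(1/\Lambda,z)=Z_1(1+O(|\theta|/\gamma))$. Expanding, and using $1+Z_1^2\lesssim Z_1/\gamma$, we find

$$\log\Lambda=\frac{i\alpha\theta}\beta-\frac{\alpha Z_1\theta^2}{2\beta^2}\big(1+O(|\theta|/\gamma)\big).$$

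At $z=1$ we have $Q=\Lambda=G=1$, so the remainder in Lemma S2 vanishes there. Put $s^2=m\alpha Z_1/\beta^2$. By Cauchy's estimate, the characteristic function $\psi$ of $L_k-m\alpha/\beta$ satisfies

$$\psi(\theta)=\big(1+O(|\theta|/\gamma)\big)\,e^{-s^2\theta^2(1+O(|\theta|/\gamma))/2}+O(e^{-c\mu}|\theta|/\gamma).$$

Esseen's smoothing inequality (*18*) bounds the Kolmogorov distance to the centered normal law with variance $s^2$ by a constant multiple of

$$\int_{-c\gamma}^{c\gamma}\frac{|\psi(\theta)-e^{-s^2\theta^2/2}|}{|\theta|}\,d\theta+\frac1{\gamma s}\lesssim\frac1{\gamma s}.$$

The last step uses $\gamma s\lesssim\sqrt\mu$. Put $t=D/s$. Since $\gamma D\ge C-1$,

$$h=\Phi(-t)+O(t/C).\tag{S13}$$

The truncation inequality $\mathbb P[|L_k-m\alpha/\beta|\ge D]\le\frac D2\int_{-2/D}^{2/D}(1-\operatorname{Re}\psi)\,d\theta$ also gives

$$h\lesssim t^{-2}+1/C.\tag{S14}$$

Equation (S13) holds for the sticky chain too, with $t_*\lesssim\chi\sqrt\mu\le\sqrt M$ and $t\ge(1+c)t_*$. In particular, $h_*\gtrsim1$ for large $C$. By (S14), there is a constant $t_1$ such that $h<h_*$ whenever $t>t_1$ and $C$ is large. For $t\le t_1$,

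$$h_*-h=\Phi(-t_*)-\Phi(-t)+O(t/C)\ge ct-O(t/C),$$

which is positive for large $C$. ∎

### Proof of Corollary 1

**Proof:** For $r\le n\alpha$, the variable $W_0+W_1-W_2$ has mean $\gamma(n\alpha-r)+\alpha\lambda$ and variance in $[\mu/4,2\mu+1]$. At $r=\lfloor n\alpha-C/\gamma\rfloor$, the Berry-Esseen theorem gives $v_\lambda(k)=1/2+O(C/\sqrt\mu)$. At $r=\lceil n\alpha/2\rceil$, Chebyshev's inequality gives $v_\lambda(k)=O(1/\mu)$.

The violation rate $v_\lambda(k)$ is nonincreasing in $k$. For large $C_\delta$ we therefore have

$$n\alpha/2\le n-k^*\le n\alpha-C/\gamma .$$

Both parts of (3) then hold at $k^*$, so $V_\lambda(k^*)\le\delta$. Every $k<k^*$ has $V_\lambda(k)\ge v_\lambda(k)>\delta$. The last assertion holds because the type II error is nondecreasing in the threshold. ∎

### Proof of Theorem 2

**Proof:** Take states $\{0,+,-\}$ with $\pi=(\beta,\alpha/2,\alpha/2)$ and $B=\{0\}$. The functions $e$ and $(1_+-1_-)/\sqrt\alpha$ form an orthonormal basis of the mean-zero functions. Let $P_\vartheta$ fix the constants and act in this basis by

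$$\lambda\begin{pmatrix}\cos\vartheta&\sin\vartheta\\ \sin\vartheta&-\cos\vartheta\end{pmatrix}.$$

At $\vartheta=0$ this is $\gamma\Pi$ plus $\lambda$ times the permutation that exchanges $+$ and $-$. All its entries are positive. So for small $\vartheta$, $P_\vartheta$ is a reversible transition matrix with $\|P_\vartheta-\Pi\|=\lambda$.

The construction in Lemma S1 gives

$$\sigma=\lambda(1-\cos\vartheta)\,\frac{1-\lambda z}{1+\lambda z\cos\vartheta}.$$

This does not depend on $u$, so $G=ab^m$. Put $t=z/\Delta_*$ and $\nu=\alpha\beta\gamma^2/(1-\alpha\gamma)\le\alpha\gamma^2$. By (S4), as $\vartheta\to0$ with the other parameters fixed,

$$h_*-h=m\alpha\beta\lambda(1-\alpha\gamma)^{m-1}(1-\cos\vartheta)\,[z^r]\frac{\Gamma(t)}{1+\lambda z}+O(\vartheta^4),$$

where $[z^r]$ denotes the coefficient of $z^r$ and

$$\Gamma(t)=(1+\nu t)^{m-1}(1+\alpha\gamma t)\left[(1-\beta\gamma t)(1+\alpha\gamma t)-\frac{(1-\alpha\gamma)\,t(1+\nu t)}m\right].$$

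It suffices to show that this coefficient is negative.

We have $\Gamma(0)=1$. Dropping the subtracted terms shows that the coefficient of $t^j$ in $\Gamma$ is at most $p^j/j!$, where $p=m\nu+\gamma$. For $1\le j\le r$,

$$[z^r]\frac{t^j}{1+\lambda z}=\sum_{i=j}^r(-\lambda)^{r-i}\binom{i-1}{j-1}(1-\beta\gamma)^{i-j}.$$

The terms alternate in sign, their absolute values increase with $i$, and the last one is positive. The sum therefore lies in $[0,r^{j-1}/(j-1)!]$. Powers $j>r$ contribute nothing.

Let $\ell=\gamma r=\frac17\log(2/\gamma)+O(\gamma)$. For small $\gamma$ we have $pr\le4\ell^2$ and $\lambda^r\ge e^{-2\ell}$. Since $r$ is odd,

$$[z^r]\frac{\Gamma(t)}{1+\lambda z}\le-\lambda^r+p\sum_{i\ge0}\frac{(pr)^i}{i!\,(i+1)!}\le-e^{-2\ell}+4\gamma\ell e^{4\ell}.$$

The right side is negative for small $\gamma$, because $\gamma\ell e^{6\ell}\to0$. Hence $h>h_*$ for small $\vartheta\ne0$. ∎
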